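# Adversarial Quantum Machine Learning Under Local Attacks: The Minimax Sample Cost of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an adversary, the number of examples needed to train a quantum classifier is controlled by the 2-Rényi mutual information between the data and their embedding. We show that this principle fails, for every learning algorithm, when an adversary can act locally on the $n$ qubits of the embedding. We construct embeddings that carry $O(1)$ bits of information and admit classifiers with small adversarial risk, but on which learning such a classifier takes $2^{\Omega(n)}$ examples. We then determine the minimax excess adversarial risk from $T$ examples, in the worst case over embeddings with at most $\log_2 D$ bits of information, for $D$ above an absolute constant. For attacks of size $\epsilon$ in the quantum Wasserstein distance, with $\epsilon$ and $D$ fixed and $n\le T\le 2^{c_0n}$ for a constant $c_0>0$, it is of order $\log(n/\log T)/\log T$. For attacks on a fixed number $t$ of qubits, with $n$ large and $D\le 2^{n/4}$, it is of order $\min\{1,\sqrt{n^tD/T}\}$. In contrast, for embeddings that are diagonal in the computational basis, both attacks leave the non-adversarial bound $O(\sqrt{D/T})$ unchanged up to a factor $\log T$.

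## I. Introduction

*Motivation*: A quantum classifier predicts the label of an input $x$ by measuring a state $\rho(x)$. Banchi, Pereira and Pirandola [1] showed that its generalization error from $T$ examples is of order at most $\sqrt{2^{I_2(X:Q)}/T}$, where $I_2(X:Q)$ is the 2-Rényi mutual information between input and state. An embedding that retains little information therefore generalizes, however many qubits it uses.

Georgiou, Jose and Simeone [2] asked whether this remains true when the state is attacked. They gave a positive answer for Schatten-norm attacks whose budget is at most of the order of the smallest eigenvalue of the embedding, which is at most $2^{-n}$ on $n$ qubits.

We study the same question for an adversary whose effort is measured by the number of qubits it touches. This is the adversary of quantum error correction, and the quantum counterpart of an attack on a few pixels. Schatten norms do not describe it, since one bit flip can already produce an orthogonal state. We also ask for the cost of robustness to the *best* learner, because an upper bound on a generalization error cannot show that more data are needed.

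*Related Work*: The bounds of [2] were extended in [3] to arbitrary embeddings, with an additional term that is at least linear in the dimension $2^n$ under quantum attacks. Neither work gives a lower bound for all learners. Local attacks on a given trained circuit are analyzed in [4]. The quantum Wasserstein distance is due to De Palma, Marvian, Trevisan and Lloyd [5], who suggested applications to quantum machine learning.

In classical learning, Schmidt et al. [6] proved a gap between standard and robust sample complexity that is polynomial in the input dimension. In the distribution-free setting, VC classes are robustly learnable [7], at the non-adversarial rates [8]. Generalization over classical Wasserstein balls is studied by duality in [9].

Our proofs use several known ideas. Hiding one of two conflicting examples at random follows [7]. Resolving a decoding list with a hidden hash is standard in adversarial coding [10], [11]. We also use Kashin's random subspaces [12] and Hamming neighborhoods of a subspace [13]. Our learner is a variant of matrix AdaGrad [14]. Its analysis uses an operator version of the fact that the logarithm of a noisy distribution is Lipschitz [15].

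*Main Contributions*:

- We construct embeddings with $O(1)$ bits of information for which standard learning needs no data, while robust learning needs $2^{\Omega(n)}$ examples. For pure states, $\log_2 n+O(1)$ bits suffice for the same separation.
- We prove matching upper and lower bounds on the minimax excess risk under Wasserstein attacks and under $t$-qubit attacks, in the parameter ranges of Theorem 4. The lower bounds concern worst-case embeddings. The upper bounds hold for every embedding.
- We show that embeddings diagonal in the computational basis pay at most a logarithmic factor in the risk bound under the same attacks.
- We show that training against an adversary that is stronger by any fixed factor does not remove the exponential cost.

## II. Problem Formulation

### A. Quantum Classifiers

A known embedding maps each input $x$ in a finite set to a state $\rho(x)$ on $n$ qubits. Inputs and labels follow an unknown distribution $P(x,c)$, with $K$ possible labels. A classifier is a positive operator-valued measure (POVM) $\Pi=\{\Pi_c\}$, and $\mathcal M$ is the set of all POVMs. As in [1], [2], the loss is the error probability $\ell(\Pi,\rho,c)=1-\mathrm{Tr}(\Pi_c\rho)$.

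We write $|\cdot|$ for the weight of a bit string or of a Pauli string $\mathsf P$. The set $\mathcal P_t$ of Pauli strings of weight at most $t$ has size $N_t=\sum_{j\le t}3^j\binom nj$. The symbol $\|\cdot\|$ denotes the operator or Euclidean norm. Logarithms are natural unless a base is shown.

### B. Local Attacks on Quantum Classifiers

The adversary knows $\Pi$, $x$ and $c$, and replaces $\rho=\rho(x)$ by a state $\lambda$. We consider three attacks.

1. A *Wasserstein attack* $(\mathrm W,\epsilon)$ outputs any state with $\|\lambda-\rho\|_{W_1}\le\epsilon$. The norm is [5]
$$\|Z\|_{W_1}=\tfrac12\min\Big\{\sum_{j=1}^n\|Z_j\|_1:\ Z=\sum_jZ_j,\ Z_j=Z_j^\dagger,\ \mathrm{Tr}_jZ_j=0\Big\}.$$
2. A *$t$-qubit attack* $(\mathrm Q,t)$ holds the purifying system of $\rho$. It applies an isometry $V=\sum_{\mathsf P\in\mathcal P_t}\mathsf P\otimes C_{\mathsf P}$, where each $C_{\mathsf P}$ maps that system to a workspace, and then discards the workspace. This includes any channel on $t$ qubits chosen after measuring the purifying system.
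3. A *bit-flip attack* $(\mathrm X,t)$ applies $X^e=\bigotimes_jX^{e_j}$ for some $e$ with $|e|\le t$. It is a special case of $(\mathrm Q,t)$.

For an attack $\mathsf a$, the adversarial loss $\ell_{\mathsf a}(\Pi,\rho,c)$ is the maximum of $\ell(\Pi,\lambda,c)$ over the allowed $\lambda$. It is convex in $\Pi$. Its mean under $P$ is the adversarial population risk $L_{\mathsf a}(\Pi)$, and its mean over a training set is the training risk $\widehat L_{\mathsf a}(\Pi)$.

### C. Minimax Excess Risk

A *learner* is any randomized map from $T$ i.i.d. examples $(x_k,c_k)$ to a POVM $\widehat\Pi$. It knows the embedding and the attack, and its computation is unrestricted. Its *excess risk* is
$$\mathcal E_{\mathsf a}=\mathbb E\,L_{\mathsf a}(\widehat\Pi)-\min_{\Pi\in\mathcal M}L_{\mathsf a}(\Pi).$$
If $\widehat\Pi$ minimizes the training risk, then $\mathcal E_{\mathsf a}\le\mathbb E[L_{\mathsf a}(\widehat\Pi)-\widehat L_{\mathsf a}(\widehat\Pi)]$. Our lower bounds therefore also apply to the generalization error of adversarial training.

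The 2-Rényi mutual information $I_2=I_2(X:Q)$ is defined by
$$2^{I_2}=\Big(\mathrm{Tr}\sqrt{\textstyle\sum_xP(x)\rho(x)^2}\Big)^2.$$
We call an embedding *$D$-bounded* if $2^{I_2}\le D$ for every $P$. For binary labels $c\in\{0,1\}$, the *minimax excess risk* is
$$\mathcal E^*_{\mathsf a}(n,D,T)=\sup_{D\text{-bounded embeddings}}\ \inf_{\text{learners}}\ \sup_P\ \mathcal E_{\mathsf a}.$$

## III. Preliminaries

We use the following properties of the Wasserstein norm [5, Props. 2, 3 and 6].

- It satisfies $\|Z\|_{W_1}\ge\frac12\|Z\|_1$, with equality if $\mathrm{Tr}_jZ=0$ for some $j$.
- It does not increase under single-qubit channels.
- Between diagonal states, it equals the classical Wasserstein distance for the Hamming metric.

By the first property, the attack $(\mathrm W,\epsilon)$ is no stronger than the $p=1$ attack of [2] with budget $2\epsilon$. Also, flipping $t$ bits with probability $\pi$ costs at most $\pi t$. Hence
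$$L_{\mathrm W,\epsilon}(\Pi)\ge\min\{1,\epsilon/t\}\,L_{\mathrm X,t}(\Pi).\tag{1}$$

The next lemma is a convenient form of the duality in [5].

**Lemma 1.** *For Hermitian $O$, let $\kappa(O)=\max_{|\mathsf P|=1}\|\mathsf PO\mathsf P-O\|$. Then*
$$|\mathrm{Tr}\,O(\lambda-\rho)|\le\tfrac32\,\kappa(O)\,\|\lambda-\rho\|_{W_1}.$$

*Proof.* Average $O$ over conjugation by the four Pauli matrices on qubit $j$. The result acts trivially on that qubit and is within $\frac34\kappa(O)$ of $O$. Thus $|\mathrm{Tr}(OZ_j)|\le\frac34\kappa(O)\|Z_j\|_1$ whenever $\mathrm{Tr}_jZ_j=0$. Now sum over an optimal decomposition. ∎

Finally, if all the states $\rho(x)$ are supported on a subspace $\mathcal V$, the Cauchy–Schwarz inequality gives
$$2^{I_2}\le\dim\mathcal V\cdot\max_x\mathrm{Tr}\,\rho(x)^2.\tag{2}$$

## IV. Sample Complexity of Robust Quantum Classifiers

### A. Key Technical Challenge

A classical adversary can read the register before attacking it. Robustness is then a property of individual bit strings, and an embedding with little information has effectively few strings to learn about. A quantum adversary cannot read the register for free, but it knows $x$. By choosing its error according to $x$, it can write into the register information that the embedding had discarded.

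For a lower bound, we want exponentially many conflicts between the two classes, each of which the classifier can resolve in favor of only one class. The natural attempt is to take pairs of states at distance $2t$, attacked at their midpoints. This fails for a norm ball. The adversary can instead move to the opposite endpoint with probability $1/2$, and then no classifier is robust.

We avoid this by making the route to the opposite class depend on a hidden variable. The variable is stored in superposition, so that knowledge of the state does not reveal it. Robustness against the entire Wasserstein ball is then certified by an explicit Lipschitz observable for each input.

### B. Main Results

We begin with the classical baseline.

**Theorem 1.** *Suppose that every $\rho(x)$ is diagonal in the computational basis. For all $n$, $t$ and $\epsilon$, minimizing the adversarial training risk over diagonal POVMs achieves*
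$$\mathcal E_{\mathrm Q,t}\le2\sqrt{\frac{K2^{I_2}}T},\qquad\mathcal E_{\mathrm W,\epsilon}\le(5+2\log T)\sqrt{\frac{K2^{I_2}}T}.$$

Our central result shows that no learner has such a guarantee for quantum embeddings.

**Theorem 2.** *For every $\eta\in(0,1)$, there are constants $c_\eta\in(0,1/3]$ and $D_\eta$ with the following property. Let $t\le c_\eta n$ be a positive multiple of $16$. Then there are a $D_\eta$-bounded embedding on $n$ qubits and a finite family $\{P_\theta\}$ of distributions with binary labels such that:*

1. *One fixed POVM has zero non-adversarial risk under every $P_\theta$.*
2. *For every $\theta$, some POVM satisfies $L_{\mathrm W,\epsilon}\le\eta\epsilon/t$ under $P_\theta$, simultaneously for all $\epsilon\ge0$.*
3. *For every learner and every $T$, there is a $\theta$ for which*
$$\mathbb E\,L_{\mathrm X,t}(\widehat\Pi)\ge\frac12\Big(1-\frac T{(n/t)^{t/8}}\Big).$$

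*The same conclusions hold for a pure-state embedding that is $(D_\eta n)$-bounded.*

Take $\epsilon=t$ proportional to $n$. A classifier with adversarial risk at most $\eta$ then exists, but every learner stays close to random guessing until it has seen $2^{\Omega(n)}$ examples.

For the upper bounds, define
$$h(n,T)=\min\Big\{1,\ \frac{\log(2+n/\log T)}{\log T}\Big\}.$$

**Theorem 3.** *For every embedding and every number of classes, there are learners that achieve, for every $P$,*
$$\mathcal E_{\mathrm Q,t}\le\sqrt{\frac{8N_t2^{I_2}}T},\qquad\mathcal E_{\mathrm W,\epsilon}\le\frac{68\sqrt{2^{I_2}}}{T^{1/3}}+50\,\epsilon\,h(n,T),$$
*where the second bound requires $T\ge3$. The learners do not need to know $I_2$.*

The dependence on the attack in both bounds is optimal.

**Theorem 4.** *There are absolute constants $D_0$ and $c_0>0$ such that the following hold.*

*(a) If $D\ge D_0$, $3\le T\le2^{c_0n}$ and $T^{-1/4}\le\epsilon\le c_0n$, then*
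$$\mathcal E^*_{\mathrm W,\epsilon}(n,D,T)=\Theta\big(\min\{1,\epsilon\,h(n,T)\}\big),$$
*with constants depending only on $D$.*

*(b) If $t\ge1$, $n$ is large enough in terms of $t$, and $D_0\le D\le2^{n/4}$, then for every $T\ge1$,*
$$\mathcal E^*_{\mathrm Q,t}(n,D,T)=\Theta\Big(\min\Big\{1,\sqrt{n^tD/T}\Big\}\Big),$$
*with constants depending only on $t$.*

## V. Sample Complexity Under Adversarial Mismatch

Reference [2] recommends training against a stronger adversary than the one expected at test time. In classical learning, comparing the learner with a classifier that resists a larger budget can also make learning easier [16]. The next result shows that a fixed margin of this kind does not remove the exponential cost.

**Corollary 1.** *For all $\varrho\ge1$ and $\alpha\in(0,1/2)$, there are $D$ and $\gamma>0$ with the following property. For all large $n$, there are a $D$-bounded embedding, a budget $\epsilon=\Theta(n)$, and a family of distributions such that:*

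- *Under each distribution, $\min_\Pi L_{\mathrm W,\varrho\epsilon}(\Pi)\le\alpha$.*
- *Every learner with $T\le2^{\gamma n}$ has $\mathbb E\,L_{\mathrm W,\epsilon}(\widehat\Pi)\ge\frac12-\alpha$ under one of them.*

*Proof.* Apply Theorem 2 with $\eta=\alpha/\varrho$, taking $t=\epsilon$ to be the largest multiple of $16$ not exceeding $c_\eta n$. Then use (1) and $(n/t)^{t/8}\ge2^{t/8}$. ∎

## VI. Examples and Final Remarks

Fix $D\ge D_0$ and let $n$ be large. By Theorem 4(b), an adversary that controls a single qubit raises the worst-case sample complexity for a small excess risk $\alpha$ from $O(D/\alpha^2)$ to $\Theta(nD/\alpha^2)$.

A Wasserstein budget $\epsilon=1$, which corresponds to one qubit on average, is much more costly. With $T=n^a$ examples and $1\le a\le\sqrt n$, Theorem 4(a) gives excess risk $\Theta(1/a)$. Hence no sample size polynomial in $n$ and $1/\alpha$ suffices. The reason is that the adversary can save its budget for rare attacks on many qubits.

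The hard embeddings are built from codes and random subspaces. They involve large constants, and in Theorem 4(a) they depend on $T$ and $\epsilon$. We do not know whether common embeddings, such as angle encodings, show a similar gap. The learners of Theorem 3 are not claimed to be computationally efficient. Our lower bounds concern local attacks, and we make no such claim for Schatten-norm attacks.

## Appendix A. Proof of Theorem 1

View a diagonal state $\rho$ as a distribution on $\mathbb F_2^n$, and write $\rho[f]$ for the mean of a function $f$. Consider the functions $(x,c)\mapsto\rho(x)[f_c]$ with $0\le f_c\le1$. By Jensen's inequality and Cauchy–Schwarz, their expected Rademacher complexity is at most
$$\frac1{\sqrt T}\sum_{c',y}\sqrt{\mathbb E\big[1\{c=c'\}\langle y|\rho(x)|y\rangle^2\big]}\le\sqrt{\frac{K2^{I_2}}T}=:\mathfrak r.$$
The expected excess risk of empirical risk minimization is at most twice the Rademacher complexity [17, Ch. 26].

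Given $\Pi$ and $c$, put $f(y)=1-\langle y|\Pi_c|y\rangle$.

### A. $t$-qubit attacks

Let $f^*(y)=\max_{|e|\le t}f(y+e)$. The adversary can learn $y$ from the purifying system and then flip bits, so $\ell_{\mathrm Q,t}\ge\rho[f^*]$.

Equality holds when $\Pi$ is diagonal. To see this, let $\Psi$ purify $\rho$, and let $Q^*$ and $Q$ project onto $\{f^*\le u\}$ and $\{f\le u\}$. The vector $v=VQ^*\Psi$ lies in the range of $Q$, and
$$\|v\|^2=\langle v|V\Psi\rangle=\mathrm{Tr}(Q^*\rho).$$
Cauchy–Schwarz gives $\mathrm{Tr}(Q\lambda)\ge\mathrm{Tr}(Q^*\rho)$. Integrating over $u\in[0,1]$ yields $\ell(\Pi,\lambda,c)\le\rho[f^*]$.

Thus some diagonal POVM is optimal, and the excess risk is at most $2\mathfrak r$.

### B. Wasserstein attacks

The case $\epsilon=0$ is the case $t=0$ above, so let $\epsilon>0$. By Section III, a diagonal attack is optimal against a diagonal POVM. A general POVM agrees with its diagonal part on such attacks, so again some diagonal POVM is optimal.

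For diagonal $\Pi$, linear programming duality gives
$$\ell_{\mathrm W,\epsilon}=\min_{0\le u\le1/\epsilon}\big\{u\epsilon+\rho[f^{u}]\big\},\qquad f^u(y)=\max_e\{f(y+e)-u|e|\}.$$
Here $f^u(y)\in[0,1]$ is convex and non-increasing in $u$. Restricting $u$ to the values $u_j=j/(T\epsilon)$, $0\le j\le T$, increases the minimum by at most $1/T$. By convexity, the restricted minimum equals
$$\rho[f^0]-\sum_{j=1}^T\big(\rho[f^{u_{j-1}}-f^{u_j}]-1/T\big)_+,$$
and $0\le f^{u_{j-1}}-f^{u_j}\le1/j$.

By the contraction lemma [17, Ch. 26], these functions have Rademacher complexity at most $(1+\sum_{j\le T}1/j)\mathfrak r\le(2+\log T)\mathfrak r$. The excess risk is therefore at most $(4+2\log T)\mathfrak r+1/T$. Finally $1/T\le\mathfrak r$, because $2^{I_2}\ge1$. ∎

## Appendix B. Tools for the Lower Bounds

Throughout, $\mathbf 1$ is the all-ones vector in $\mathbb F_2^r$.

**Lemma 2 (Hashing).** *If $B\ge32\cdot4^rq$, there are matrices $W_1,\dots,W_B\in\mathbb F_2^{r\times q}$ such that, for all distinct nonzero $z,z'$,*
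$$\tfrac12\,2^{-r}B\le\#\{i:W_iz=\mathbf 1\}\le2\cdot2^{-r}B,$$
$$\#\{i:W_iz=\mathbf 1,\ W_iz'\in\{0,\mathbf 1\}\}\le4\cdot4^{-r}B.$$

*Proof.* For independent uniform matrices, the two counts are binomial with means $2^{-r}B$ and $2\cdot4^{-r}B$. By the Chernoff bound, each of the at most $2\cdot4^q$ inequalities fails with probability at most $\exp(-4^{-r}B/8)\le\exp(-4q)$. ∎

**Lemma 3 (Spread subspaces).** *Let $0<\beta\le1/16$. Let $\mathcal F$ be a family of subsets of a finite set $\mathcal I$, each of size at most $\beta|\mathcal I|$, and suppose that $\exp(\beta|\mathcal I|/2)>4(|\mathcal F|+1)/\beta$. Then $\mathbb C^{\mathcal I}$ is an orthogonal sum of subspaces $S$, each of dimension at least $\beta|\mathcal I|/4$, such that*
$$\sum_{i\in\mathcal B}|\xi(i)|^2\le36\beta\|\xi\|^2\qquad(\xi\in S,\ \mathcal B\in\mathcal F).$$

*Proof.* Split the columns of a Haar-random real orthogonal matrix into groups with sizes between $\beta|\mathcal I|/4$ and $\beta|\mathcal I|$. There are at most $4/\beta$ groups. The span of each is distributed as the range of a standard Gaussian matrix.

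An $N\times k$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt k+u$, and least singular value at least $\sqrt N-\sqrt k-u$. Each statement fails with probability at most $\exp(-u^2/2)$ [18, Thm. II.13].

Take $u=\sqrt{\beta|\mathcal I|}$. The submatrix with rows in $\mathcal B$ then has norm at most $3\sqrt{\beta|\mathcal I|}$, and the whole matrix has least singular value at least $\sqrt{|\mathcal I|}/2$. The squared ratio is $36\beta$. A union bound over the groups and over $\mathcal F$ finishes the proof. ∎

The third lemma realizes a given family of commuting errors as bit flips, and makes all other local operations harmless.

**Lemma 4 (Realization on qubits).** *Let $e\mapsto U_e$ be a unitary representation of $\mathbb F_2^q$ on a space $\mathcal K$ of dimension at most $2^k$. Let $R\ge1$ be an integer and $n\ge q+2k+12R$. There is an isometry $J$ from $\mathcal K$ to $n$ qubits with $X^eJ=JU_e$, where $X^e$ acts on the first $q$ qubits.*

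*Moreover, each binary POVM $\Pi$ on $\mathcal K$ has a lift $\widetilde\Pi$ on $n$ qubits with the following properties. Let $\rho$ be a state on $\mathcal K$, let $c$ be a label, and put $E=I-\Pi_c$.*

*(a) If $\langle v|E|v\rangle\le\alpha\|v\|^2$ on the subspace $\sum_{|e|\le R}U_e\,\mathrm{supp}\,\rho$, then $\ell_{\mathrm Q,R}(\widetilde\Pi,J\rho J^\dagger,c)\le\alpha$.*

*(b) Suppose that an operator $G$ satisfies*
$$0\le G\le I-E/2,\qquad\mathrm{Tr}(G\rho)=1,\qquad\max_{|g|=1}\|U_gGU_g-G\|\le6/R.$$
*Then $\ell_{\mathrm W,\epsilon}(\widetilde\Pi,J\rho J^\dagger,c)\le18\epsilon/R$ for all $\epsilon\ge0$.*

*Proof.* Put $n'=n-q$. We first recall the quantum Gilbert–Varshamov argument [19]. A fixed non-identity Pauli string commutes with a random stabilizer group on $n'$ qubits with $n'-k$ generators with probability at most $2^{k-n'}$. The number of strings of weight at most $2R$ is at most
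$$8^{2R}(11/8)^{n'}<2^{6R+n'/2}\le2^{n'-k}.$$
So there is an isometry $\mathrm{Enc}$ from $\mathcal K$ to $n'$ qubits with $\mathrm{Enc}^\dagger\,\mathsf P\,\mathrm{Enc}=0$ whenever $1\le|\mathsf P|\le2R$.

For $y\in\mathbb F_2^q$ and $|\mathsf P|\le R$, the isometries $J_{y,\mathsf P}=|y\rangle\otimes\mathsf P\,\mathrm{Enc}\,U_y$ have mutually orthogonal ranges. Set $J=2^{-q/2}\sum_yJ_{y,I}$. Since $X^eJ_{y,\mathsf P}=J_{y+e,\mathsf P}U_e$, we have $X^eJ=JU_e$. Let $\widetilde\Pi_c$ equal $\sum_{y,\mathsf P}J_{y,\mathsf P}\Pi_cJ_{y,\mathsf P}^\dagger$ on the sum of these ranges, and $I/2$ on its complement.

(a) A Pauli string of weight at most $R$ maps $J\xi$ to a multiple of $\sum_y\pm J_{y,\mathsf P}U_e\xi$, with $|e|,|\mathsf P|\le R$. Every vector in the support of an attacked state therefore has the form $\sum J_{y,\mathsf P}v_{y,\mathsf P}$, with each $v_{y,\mathsf P}$ in the stated subspace. Apply the hypothesis in each block.

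(b) Let
$$\widetilde G=\sum_{y,\mathsf P}(1-|\mathsf P|/R)\,J_{y,\mathsf P}GJ_{y,\mathsf P}^\dagger,\qquad O=2(I-\widetilde G).$$
Block by block, $I-\widetilde\Pi_c\le O$. Also $\mathrm{Tr}(OJ\rho J^\dagger)=0$.

On the first $q$ qubits, conjugation by $Z$ fixes $\widetilde G$, while conjugation by $X$ or $Y$ replaces $G$ by some $U_gGU_g$ with $|g|=1$. On the remaining qubits, conjugation by a single-qubit Pauli matrix changes each coefficient $1-|\mathsf P|/R$ by at most $1/R$. Hence $\kappa(O)\le12/R$, and Lemma 1 gives the claim. ∎

## Appendix C. Proof of Theorem 2

### A. Parameters and errors

Set
$$d=t/16,\qquad\omega=\lceil288/\eta\rceil,\qquad R=\omega d,\qquad\beta=\frac1{36\,\omega^22^\omega}.$$
Choose integers $b$ and $r$, depending only on $\eta$, such that
$$4\omega^2/b+8\cdot4^\omega2^{-r}\le\beta.\tag{3}$$
The block length $m\ge t$ will be fixed in Part B.

Let $\mathcal C=\ker H\subseteq\mathbb F_2^m$ be a maximal linear code with minimum distance greater than $4d$, where $H$ has at most $m$ rows. By maximality, every coset contains a word of weight at most $4d$. So there are at most $(\mathrm em/4d)^{4d}$ cosets.

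There are at least $(m/8d)^{8d}$ words of weight $8d$. Taking differences within the coset that contains most of them, we obtain a set $\mathcal A\subseteq\mathcal C\setminus\{0\}$ of words of weight at most $t$ with
$$|\mathcal A|\ge\big(m/(\mathrm et)\big)^{t/4}-1.\tag{4}$$

An *error* is a pair $e=(u,v)\in\mathbb F_2^{bm}\times\mathbb F_2^{bm}$, with blocks $u_j,v_j\in\mathbb F_2^m$ indexed by $j\in\mathbb Z_b$. We write $a@j$ for the vector with $a$ in block $j$ and zeros elsewhere. For a shift $s\in\mathbb Z_b$, define
$$\Sigma_s(e)=\big((Hu_j)_j,\ (u_j+v_{j+s})_j\big),\qquad\mu_s(e)=\max_j\min\{|u_j|,|v_{j+s}|\}.$$
Call $e$ *$s$-admissible* if $|e|\le R$ and $\mu_s(e)\le2d$. Let $\Lambda(s,\varsigma)$ be the list of $s$-admissible errors with $\Sigma_s(e)=\varsigma$. These lists have three properties.

- **(L1)** Distinct members have distinct $u$.
- **(L2)** Each list has at most $2^\omega$ members.
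- **(L3)** A list containing an error of weight at most $2d$ has no other member.

To prove them, fix a member $e$. Any other member arises by adding a codeword $a_j\in\mathcal C$ to both $u_j$ and $v_{j+s}$, for each $j$. This gives (L1).

Admissibility forces $a_j$ to lie within distance $2d$ of $u_j$ or of $v_{j+s}$, which leaves at most two choices. If both blocks have weight at most $2d$, the only choice is $a_j=0$. At most $\omega$ pairs contain a heavier block. This gives (L2) and (L3).

### B. The embedding

Take $W_1,\dots,W_B$ from Lemma 2 with $q=bm$ and $B=C_\eta m$, where $C_\eta$ is a large integer depending only on $\eta$. Let $\mathcal K$ have the basis $|s,i,\varsigma,\chi\rangle$, where $i\le B$, $\varsigma$ is a syndrome and $\chi\in\mathbb F_2^r$. We call $(s,i)$ the *tag*. Errors act by
$$U_e|s,i,\varsigma,\chi\rangle=|s,\ i,\ \varsigma+\Sigma_s(e),\ \chi+W_iu\rangle.$$

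Fix $(a,j,c)\in\mathcal A\times\mathbb Z_b\times\{0,1\}$, and put
$$z_s=a@(j-cs),\qquad\mathcal I=\{(s,i):W_iz_s=\mathbf 1\}.$$
Call $(s,i,\varsigma)$ *dirty* if $\Lambda(s,\varsigma)$ has distinct members $e',e''$ with
$$u'+u''\ne z_s\quad\text{and}\quad W_i(u'+u'')\in\{0,\mathbf 1\}.$$
Call it *clean* otherwise. For $|e|\le R$, define
$$\mathcal B_e=\{(s,i)\in\mathcal I:\ \mu_s(e)\ge d\ \text{ or }\ (s,i,\Sigma_s(e))\text{ is dirty}\}.$$

At most $\omega$ blocks of $e$ have weight at least $d$, so $\mu_s(e)\ge d$ for at most $\omega^2$ shifts. By Lemma 2, each shift accounts for at most a fraction $4/b$ of $\mathcal I$. By (L1), (L2) and Lemma 2, the dirty tags form at most a fraction $8\cdot4^\omega2^{-r}$ of the tags in $\mathcal I$ with a given shift. Thus (3) gives $|\mathcal B_e|\le\beta|\mathcal I|$.

There are at most $2^{2bm}$ sets $\mathcal B_e$, and $|\mathcal I|\ge2^{-r-1}bB$. For large $C_\eta$, Lemma 3 therefore splits $\mathbb C^{\mathcal I}$ into subspaces $S$ such that
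$$2^\omega\sum_{(s,i)\in\mathcal B_e}|\xi(s,i)|^2\le\omega^{-2}\|\xi\|^2\qquad(\xi\in S,\ |e|\le R).\tag{5}$$

The inputs are the tuples $x=(a,j,c,S)$. Let $\rho_x$ be the maximally mixed state on $S\otimes|0,c\mathbf 1\rangle$. The embedding is $\rho(x)=J\rho_xJ^\dagger$, with $J$ from Lemma 4 for $q=2bm$.

Lemma 4 requires at most $C'_\eta m$ qubits, for a constant $C'_\eta$, so we take $m=\lfloor n/C'_\eta\rfloor$. If $c_\eta$ is small enough, then $t\le c_\eta n$ implies $m\ge t$ and $m/(\mathrm et)\ge2\sqrt{n/t}$. By (4),
$$|\mathcal A|\ge(n/t)^{t/8}.$$

All the states lie in a subspace of dimension $2bB$, and each is maximally mixed on a subspace of dimension at least $\beta2^{-r-3}bB$. By (2), the embedding is $(2^{r+4}/\beta)$-bounded. States with different values of $c$ are orthogonal, which will give claim 1.

### C. No learner succeeds

For $\theta\in\{0,1\}^{\mathcal A}$, define $P_\theta$ as follows. Draw $a$ uniformly from $\mathcal A$, set the label to $c=\theta_a$, and draw $(j,S)$ with probability proportional to $\dim S$.

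Attack the input with $e=(a@j,0)$ if $c=0$, and with $e=(0,a@j)$ if $c=1$. In both cases $|e|\le t$, and for $(s,i)\in\mathcal I$,
$$U_e|s,i,0,c\mathbf 1\rangle=|s,i,(0,z_s),\mathbf 1\rangle.$$
After averaging over $(j,S)$, the attacked state is therefore maximally mixed on the span of
$$\big\{J|s,i,(0,a@j'),\mathbf 1\rangle:\ s,j'\in\mathbb Z_b,\ W_i(a@j')=\mathbf 1\big\}.$$
This state does not depend on $c$.

Now draw $\theta$ uniformly. If a word $a$ does not occur in the training set, then $\theta_a$ is a fair bit independent of $\widehat\Pi$. The expected error on the attacked state for that word is then $1/2$. At most $T$ words occur, so the average of $\mathbb E\,L_{\mathrm X,t}(\widehat\Pi)$ over $\theta$ is at least $\frac12(1-T/|\mathcal A|)$. This proves claim 3.

### D. A robust classifier exists

Given $\theta$, define a projective measurement $\Pi$ on $\mathcal K$ as follows. Measure $(s,i,\varsigma,\chi)$. A *candidate* is a pair $(e,c')$ with $e\in\Lambda(s,\varsigma)$ and $W_iu+c'\mathbf 1=\chi$.

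- If there are candidates and all have the same label, output that label.
- If both labels occur, fix candidates $(e',0)$ and $(e'',1)$. If $u'+u''=a'@j'$ for some $a'\in\mathcal A$ and some $j'$, output $\theta_{a'}$.
- In all other cases, output $0$.

Fix an input $x=(a,j,c,S)$ with $c=\theta_a$, and let $E=I-\Pi_c$. We construct an operator $G$ as in Lemma 4(b). Define the cutoff
$$w_s(e)=\min\{1,\ (2-\mu_s(e)/d)_+\}.$$
For a family $\xi=(\xi_e)_{|e|\le R}$ of vectors in $S$, set
$$A\xi=\sum_{|e|\le R}\ \sum_{(s,i)\in\mathcal I}w_s(e)\,\xi_e(s,i)\,|s,i,\Sigma_s(e),W_iu+c\mathbf 1\rangle.\tag{6}$$
Let $F$ multiply $\xi_e$ by $1-|e|/R$, and define $G=AFA^\dagger\ge0$.

*Step 1: $G\le I-E/2$.* Only $s$-admissible errors contribute to (6). Split $A\xi$ into two orthogonal parts, according to whether $(s,i,\varsigma)$ is clean or dirty.

In the clean part, distinct terms have distinct basis vectors. Indeed, a collision would give $W_i(u'+u'')=0$. Cleanliness would then force $u'+u''=z_s$, contradicting $W_iz_s=\mathbf 1$. The clean part thus has squared norm at most $\sum_e\|\xi_e\|^2$.

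The classifier outputs $c$ on each basis vector in the clean part. The pair $(e,c)$ is a candidate, so the first rule can only return $c$. If both labels occur, then $W_i(u'+u'')=\mathbf 1$, so $u'+u''=z_s$ and the output is $\theta_a=c$. Hence $E$ annihilates the clean part.

In the dirty part, each basis vector receives at most $2^\omega$ terms by (L2). These terms have $|e|>2d$ by (L3), and their tags lie in $\mathcal B_e$. By Cauchy–Schwarz and (5), this part has squared norm at most $\omega^{-2}\sum_{|e|>2d}\|\xi_e\|^2$.

Since $2\omega^{-2}\le2d/R$, we obtain
$$\|A\xi\|^2+\|EA\xi\|^2\le\sum_e(1+|e|/R)\|\xi_e\|^2.\tag{7}$$
It follows that $(I+E)^{1/2}AF^{1/2}$ is a contraction. As $E$ is a projector, $G\le(I+E)^{-1}=I-E/2$.

*Step 2: $\mathrm{Tr}(G\rho_x)=1$.* Let $Q$ project onto $\mathrm{supp}\,\rho_x$, and let $w(e)$ multiply each basis vector by $w_s(e)$. Then
$$G=\sum_e(1-|e|/R)_+\,U_e\,w(e)Qw(e)\,U_e.\tag{8}$$
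The term with $e=0$ is $Q$. Hence $Q\le G\le I$.

*Step 3: the Lipschitz bound.* Let $|g|=1$. Reindexing (8) gives $U_gGU_g=A'F'A'^\dagger$. Here $A'$ is defined by (6) with $w_s(e+g)$ in place of $w_s(e)$, and $F'$ multiplies $\xi_e$ by $(1-|e+g|/R)_+$. We have $\|F'\|\le1$ and $\|F'-F\|\le1/R$.

One bit flip changes $\mu_s$ by at most one. So $|w_s(e+g)-w_s(e)|\le1/d$, and this difference vanishes unless $d\le\mu_s(e)\le2d$. In that range, $e$ is $s$-admissible and the tag lies in $\mathcal B_e$. By (L2), Cauchy–Schwarz and (5),
$$\|A'-A\|\le\frac1{\omega d}=\frac1R.$$
Since $\|A\|^2\le2$ by (7),
$$\|U_gGU_g-G\|\le\|A'-A\|\big(\|A'\|+\|A\|\big)+\|A\|^2\|F'-F\|\le\frac{2\sqrt2+3}R\le\frac6R.$$

Lemma 4(b) now bounds the Wasserstein loss of $\widetilde\Pi$ by $18\epsilon/R\le\eta\epsilon/t$ at every example in the support of $P_\theta$. This proves claim 2.

### E. Pure states

Replace each input $(a,j,c,S)$ by one input for each vector in an orthonormal basis of $S$, and split its probability equally among them. The averaged states in Part C do not change. The operator $G$ in Part D still applies, because $Q\le G\le I$. By (2), the new embedding is $2bB$-bounded, and $2bB\le D_\eta n$ for a suitable $D_\eta$. ∎

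## Appendix D. Proof of Theorem 3

Both bounds follow from one lemma.

**Lemma 5.** *Let $\Phi(Z)=\sum_{\mathsf P}w_{\mathsf P}\mathsf PZ\mathsf P$ with $w_{\mathsf P}\ge0$ and $\Gamma=\sum_{\mathsf P}w_{\mathsf P}>0$. Suppose that every attack output $\lambda$ on every state $\rho$ satisfies*
$$|\mathrm{Tr}(\Delta\lambda)|\le\mathrm{Tr}\big(\rho\sqrt{\Phi(\Delta^2)}\big)+\zeta\tag{9}$$
*for all Hermitian $\Delta$ with $\|\Delta\|\le1$. Then some learner has excess risk at most $\sqrt{8\Gamma2^{I_2}/T}+\zeta$ for every $P$.*

*Proof.* Write $\rho_k=\rho(x_k)$, and define
$$\sigma_k=\Big(\sum_{j\le k}\rho_j^2\Big)^{1/2},\qquad\|\Pi-\Pi'\|_{(k)}^2=\sum_c\mathrm{Tr}\big(\Phi(\sigma_k)(\Pi_c-\Pi'_c)^2\big).$$
The square root is operator monotone, so $0=\sigma_0\le\sigma_1\le\cdots$. Inverses below are taken on supports.

Put $\gamma=\sqrt{2\Gamma}$ and start from any POVM $\Pi^1$. At step $k$, let $\lambda_k$ be an optimal attack against $\Pi^k$ on the $k$-th example, and choose
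$$\Pi^{k+1}\in\arg\min_{\Pi\in\mathcal M}\Big\{-\mathrm{Tr}(\Pi_{c_k}\lambda_k)+\frac1{2\gamma}\|\Pi-\Pi^k\|_{(k)}^2\Big\}.$$
The learner outputs the average of $\Pi^1,\dots,\Pi^T$.

Let $\Pi^*$ minimize the adversarial population risk, and let $\Delta=\Pi^{k+1}_{c_k}-\Pi^k_{c_k}$. On the $k$-th example, the adversarial loss of $\Pi^k$ exceeds that of $\Pi^*$ by at most $\mathrm{Tr}((\Pi^*_{c_k}-\Pi^k_{c_k})\lambda_k)$. By the first-order optimality condition for $\Pi^{k+1}$, this is at most
$$\frac{\|\Pi^*-\Pi^k\|_{(k)}^2-\|\Pi^*-\Pi^{k+1}\|_{(k)}^2}{2\gamma}+\Big[\mathrm{Tr}(\Delta\lambda_k)-\frac{\|\Pi^{k+1}-\Pi^k\|_{(k)}^2}{2\gamma}\Big].\tag{10}$$

Any two POVMs satisfy $\sum_c(\Pi_c-\Pi_c')^2\le2\sum_c(\Pi_c^2+\Pi_c'^2)\le4I$. Summing by parts, the first terms in (10) therefore total at most
$$\frac2\gamma\sum_k\mathrm{Tr}\,\Phi(\sigma_k-\sigma_{k-1})=\frac{2\Gamma}\gamma\,\mathrm{Tr}\,\sigma_T.$$

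Next, Cauchy–Schwarz and the self-adjointness of $\Phi$ give
$$\mathrm{Tr}\big(\rho_k\sqrt{\Phi(\Delta^2)}\big)\le\sqrt{\mathrm{Tr}(\sigma_k^{-1}\rho_k^2)}\ \|\Pi^{k+1}-\Pi^k\|_{(k)}.$$
By (9), the bracket in (10) is then at most $\zeta+\frac\gamma2\mathrm{Tr}(\sigma_k^{-1}\rho_k^2)$. Expanding $\mathrm{Tr}(\sigma_k^{-1}(\sigma_k-\sigma_{k-1})^2)\ge0$ shows that $\mathrm{Tr}(\sigma_k^{-1}\rho_k^2)\le2\,\mathrm{Tr}(\sigma_k-\sigma_{k-1})$.

The sum of (10) over $k$ is thus at most $\sqrt{8\Gamma}\,\mathrm{Tr}\,\sigma_T+T\zeta$. Concavity of $\mathrm{Tr}\sqrt{\cdot}$ gives $\mathbb E\,\mathrm{Tr}\,\sigma_T\le\sqrt{T2^{I_2}}$. Since $\Pi^k$ is independent of the $k$-th example and the risk is convex, the lemma follows. ∎

### A. $t$-qubit attacks

Take $w_{\mathsf P}=1$ on $\mathcal P_t$ and $w_{\mathsf P}=0$ elsewhere, so that $\Gamma=N_t$. Taking the normalized partial trace of $VV^\dagger\le I$ over the $n$ qubits gives $\sum_{\mathsf P}C_{\mathsf P}C_{\mathsf P}^\dagger\le I$. Hence, for every vector $\phi$,
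$$\|(\Delta\otimes I)V\phi\|^2=\Big\|\sum_{\mathsf P}(I\otimes C_{\mathsf P})(\Delta\mathsf P\otimes I)\phi\Big\|^2\le\sum_{\mathsf P}\|(\Delta\mathsf P\otimes I)\phi\|^2.$$
The operator $O=V^\dagger(\Delta\otimes I)V$ therefore satisfies $O^2\le\Phi(\Delta^2)\otimes I$. Operator monotonicity gives $\pm O\le\sqrt{\Phi(\Delta^2)}\otimes I$. Evaluating this on the purification of $\rho$ proves (9) with $\zeta=0$.

### B. Wasserstein attacks

Since $\|\lambda-\rho\|_1\le2\epsilon$, inequality (9) holds with $\Phi$ equal to the identity map and $\zeta=2\epsilon$. This settles the case $h(n,T)=1$.

Otherwise, put $\tau=\log T\ge1$ and $s=\min\{1/2,\tau/(18n)\}$, and define
$$Y=\Big(\sum_{\mathsf P}s^{|\mathsf P|}\mathsf P\Delta^2\mathsf P\Big)^{1/2},\qquad f(u)=\frac{12}\tau\log\frac{1+2T^{1/12}u}{1+u},$$
where the sum is over all Pauli strings. Operator monotonicity of the square root gives $Y\ge\sqrt{\Delta^2}$, and $\mathsf PY\mathsf P\le s^{-1/2}Y$ whenever $|\mathsf P|=1$.

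The function $f$ is operator monotone and concave on $[0,\infty)$, because it is the logarithm of the positive function $2T^{1/12}-(2T^{1/12}-1)/(1+u)$. It has three further properties.

- Since $f(0)=0$ and $f(1)\ge1$, we have $f(u)\ge u$ on $[0,1]$. Thus $f(Y)\ge f(\sqrt{\Delta^2})\ge\pm\Delta$.
- We have $f(s^{-1/2}u)\le f(u)+(6/\tau)\log(1/s)$. Thus $\mathsf Pf(Y)\mathsf P-f(Y)\le(6/\tau)\log(1/s)\,I$ for $|\mathsf P|=1$. Conjugating by $\mathsf P$ gives the matching lower bound, so $\kappa(f(Y))\le(6/\tau)\log(1/s)$.
- We have $f(u)\le24T^{1/12}u$.

By Lemma 1,
$$|\mathrm{Tr}(\Delta\lambda)|\le\mathrm{Tr}(f(Y)\lambda)\le24T^{1/12}\,\mathrm{Tr}(\rho Y)+\frac{9\epsilon}\tau\log\frac1s.$$
This is (9) with
$$\Gamma=576\,T^{1/6}(1+3s)^n\le576\,T^{1/3},\qquad\zeta\le\frac{9\epsilon}\tau\log\Big(2+\frac{18n}\tau\Big)\le50\,\epsilon\,h(n,T).$$
Lemma 5 completes the proof. ∎

## Appendix E. Proof of Theorem 4

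The excess risk never exceeds one, so the upper bounds follow from Theorem 3. For (a), the assumption $\epsilon\ge T^{-1/4}$ gives $T^{-1/3}\le\epsilon T^{-1/12}=O(\epsilon\,h(n,T))$. For (b), use $N_t\le(3n+1)^t$. It remains to prove the lower bounds.

### A. Wasserstein attacks

Let $\tau=\log T$ and $u=n/\tau$. For small $c_0$, the ratio $u$ is large. The number $t_0=32\tau/\log u$ then satisfies $n/t_0\ge\sqrt u$, and so
$$(n/t_0)^{t_0/8}\ge T^2\ge2T.$$
Let $t$ be the least multiple of $16$ that is at least $\max\{t_0,\epsilon\}$. For small $c_0$, we have $t\le c_\eta n$ with $\eta=1/8$. The function $t\mapsto(n/t)^{t/8}$ increases on this range, so $(n/t)^{t/8}\ge2T$.

Apply Theorem 2 with $\eta=1/8$, taking $D_0\ge D_\eta$. By (1), every learner has risk at least $\epsilon/(4t)$ for some $\theta$, while the optimal risk is at most $\epsilon/(8t)$. Since $t=O(\epsilon+1/h(n,T))$, the difference is $\Omega(\min\{1,\epsilon\,h(n,T)\})$.

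### B. $t$-qubit attacks

*The embedding.* Let $m$ be the largest number of the form $2^\nu-1$ that is at most $n/10$. There is a binary BCH code $\ker H$ of length $m$, with minimum distance at least $2t+1$ and at most $(m+1)^t$ cosets [20, Ch. 9]. Some syndrome $\varsigma_0\ne0$ is therefore shared by a set $\mathcal A$ of words of weight $2t$ with
$$|\mathcal A|\ge\binom m{2t}(m+1)^{-t}=\Omega_t(n^t).$$

Take $r=11$, $\beta=1/144$, and matrices $W_i$ from Lemma 2 with $q=m$ and $B=Cm$, for a large absolute constant $C$. For $a\ne0$, let $\mathcal I_a=\{i:W_ia=\mathbf 1\}$. For every nonzero $a'\ne a$, Lemma 2 gives $|\mathcal I_a\cap\mathcal I_{a'}|\le\beta|\mathcal I_a|$. By Lemma 3, there is a subspace $S_a\subseteq\mathbb C^{\mathcal I_a}$ of dimension $\Omega(B)$ whose unit vectors have squared norm at most $1/4$ on each such $\mathcal I_{a'}$.

Let $\mathcal K$ have the basis $|j,i,\varsigma,\chi\rangle$ with $1\le j\le\lfloor D/D_0\rfloor$, and let $U_e$ add $(He,W_ie)$ to $(\varsigma,\chi)$. The inputs are the triples $(j,a,c)$ with $a\in\mathcal A$. Each is embedded as the maximally mixed state on
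$$J\big(|j\rangle\otimes S_a\otimes|c\varsigma_0,c\mathbf 1\rangle\big),$$
with $J$ from Lemma 4 for $q=m$ and $R=t$. This requires at most $0.8n+O(\log n)+12t\le n$ qubits. By (2), the embedding is $D$-bounded if $D_0$ is large enough.

*The distributions.* Call each pair $(j,a)$ a *cell*. There are $M=\Omega_t(n^tD)$ cells. Put $\delta=\frac15\min\{1,\sqrt{M/T}\}$. For $\theta\in\{0,1\}^M$, let $P_\theta$ draw a uniform cell $(j,a)$, set $c=\theta_{j,a}$ with probability $(1+\delta)/2$ and $c=1-\theta_{j,a}$ otherwise, and output the input $(j,a,c)$ with label $c$.

*The optimal risk.* Consider the following classifier. Measure $(j,i,\varsigma,\chi)$, and call $(e,c')$ a candidate if
$$|e|\le t,\qquad He+c'\varsigma_0=\varsigma,\qquad W_ie+c'\mathbf 1=\chi.$$
Each label has at most one candidate. If there is exactly one candidate, output its label. If there are two and their errors sum to some $a'\in\mathcal A$, output $\theta_{j,a'}$ with probability $3/4$ and the other label with probability $1/4$. Otherwise output $0$.

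Fix an input $(j,a,c)$ and an error $e$ with $|e|\le t$. At most one $e'$ satisfies $|e'|\le t$ and $H(e+e')=\varsigma_0$. For any unit vector in $S_a$, there are three cases.

- If there is no such $e'$, the classifier makes no error.
- If $e+e'=a$, it errs with probability $1/4$ when $c=\theta_{j,a}$, and with probability $3/4$ otherwise.
- If $e+e'=a'\ne a$, it errs only when $i\in\mathcal I_{a'}$, which has probability at most $1/4$.

Different errors $e$ give different syndromes, so their superpositions do not interfere in this measurement. By Lemma 4(a),
$$\min_\Pi L_{\mathrm Q,t}(\Pi)\le\frac{1+\delta}2\cdot\frac14+\frac{1-\delta}2\cdot\frac34=\frac12-\frac\delta4.$$

*The risk of a learner.* Write $a=e+e'$ with $|e|=|e'|=t$. Attacking $(j,a,0)$ with $X^e$ and attacking $(j,a,1)$ with $X^{e'}$ produce the same state. Let $\pi$ be the probability that $\widehat\Pi$ outputs $1$ on this state. The adversarial risk on the cell is at least
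$$\frac12-\frac\delta2(2\theta_{j,a}-1)(2\pi-1).$$

Flipping $\theta_{j,a}$ changes the law of the training set by a Kullback–Leibler divergence of
$$\frac TM\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3T\delta^2}M.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\theta$, it follows that $\mathbb E[(2\theta_{j,a}-1)(2\pi-1)]\le1/4$.

The learner's average risk is therefore at least $\frac12-\frac\delta8$. For some $\theta$, its excess risk is at least $\delta/8=\Omega_t(\min\{1,\sqrt{n^tD/T}\})$. ∎
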